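\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\begin{center}
\textbf{A SHORT PROOF OF THE CANCELLATION THEOREM FOR\\
DUALLY CONE--BOUNDED SETS AND APPLICATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} Durea and Stamate showed that dually
cone-bounded sets satisfy a conic R\aa dstr\"{o}m cancellation rule and that,
under a pseudo-hyperbolicity assumption, no other sets do. We prove both
statements in a few lines, the first by one separation and the second by
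testing the rule on a half-space. No recession cones, barrier cones or
weak$^{\ast}$ duality are involved, and the pseudo-hyperbolicity assumption
disappears. We also give short proofs of the associated embedding result and of
the topological properties of its ordering cone, without assuming that the
original cone is pointed.}

\bigskip

\section{Introduction and preliminaries}

R\aa dstr\"{o}m's lemma (see \cite[Lemma 1]{Rad}) allows one to remove a
nonempty bounded set $C$ from an inclusion $A+C\subset B+C$ in which $B$ is
closed and convex. Versions for unbounded $C$ have been studied in convex
analysis (see \cite{BT}, \cite{GP} and the references therein) and in set
optimization, where an ordering cone supplies the admissible unbounded
directions (see \cite{DF}). In \cite{DS}, Durea and Stamate require only that
each positive functional of the cone be bounded from below on $C$, and they call
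such a set dually cone-bounded.

The central result of \cite{DS}, which we call the cancellation theorem, has two
parts. Every dually cone-bounded set can be cancelled
(\cite[Proposition 3.1]{DS}). Conversely, under a pseudo-hyperbolicity
assumption, a set that can be cancelled is dually cone-bounded
(\cite[Proposition 3.5]{DS}). The proof of the equivalence passes through
several auxiliary results on recession and barrier cones. Our aim is to replace
all of them by one observation: if a functional is unbounded from below on $C$,
then $C$ and the half-space where that functional is nonnegative add up to the
whole space.

The second section contains the proof of the cancellation theorem, with no
additional assumption on $C$, and compares it with the original one. The third
section treats the main application given in \cite{DS}. In its first subsection
we obtain the embedding by H\"{o}rmander's method of support functions
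(\cite{Hor}), and in the second we study the interior of the ordering cone by
approximation with finite sets. A few concluding remarks follow. No result of
\cite{DS} is used in our proofs.

\bigskip

We keep the notation of \cite{DS}. Throughout, $X$ is a real normed vector
space with topological dual $X^{\ast}$ and closed unit ball $D_{X}$, and
$K\subset X$ is a closed convex cone with positive polar
\[
K^{+}=\{x^{\ast}\in X^{\ast}\mid x^{\ast}(k)\geq0,\ \forall k\in K\}.
\]
To a nonempty set $A\subset X$ we associate
\[
\tilde{A}=\cl\conv(A+K)\quad\text{and}\quad
m_{A}:K^{+}\rightarrow\mathbb{R}\cup\{-\infty\},\quad
m_{A}(x^{\ast})=\inf x^{\ast}(A).
\]
The set $A$ is $K$-bounded if $A\subset\ell D_{X}+K$ for some $\ell\geq0$, and it
is dually $K$-bounded if $m_{A}$ is real-valued. If $x^{\ast}\in K^{+}$, an
inequality $x^{\ast}\geq\beta$ that holds on $A$ holds on $A+K$, hence on
$\tilde{A}$. Since $A\subset\tilde{A}$, this gives
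\begin{equation}
m_{\tilde{A}}=m_{A}. \label{hull}
\end{equation}

The only theorem we rely on is the separation of a point $a$ from a nonempty
closed convex set $M\not\ni a$ (see \cite[Theorem 1.7]{Bre}). After rescaling the
functional, it provides $x^{\ast}\in X^{\ast}$ such that
$x^{\ast}\geq x^{\ast}(a)+1$ on $M$.

\section{Cancellation and dually cone-bounded sets}

We begin with the result and its complete proof, and we discuss its relation to
the literature afterwards.

\begin{thm}
\label{main}For a nonempty set $C\subset X$, the following assertions are
equivalent:

(i) $C$ is dually $K$-bounded;

(ii) for all nonempty $A,B\subset X$,
\[
A+C\subset\cl\conv(B+C+K)\quad\Longrightarrow\quad A\subset\cl\conv(B+K).
\]
\end{thm}

\noindent\textbf{Proof.} (i)$\Rightarrow$(ii). Suppose that the first inclusion
holds and that $a\in A\setminus\tilde{B}$. By separation, there is
$x^{\ast}\in X^{\ast}$ with $x^{\ast}\geq x^{\ast}(a)+1$ on $B+K$. Being bounded
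from below on a translate of the cone $K$, the functional $x^{\ast}$ belongs to
$K^{+}$, so $\gamma=\inf x^{\ast}(C)$ is real. The closed half-space
\[
\{x\in X\mid x^{\ast}(x)\geq x^{\ast}(a)+1+\gamma\}
\]
contains $B+C+K$, hence its closed convex hull, hence $a+C$. Thus
$\gamma\geq1+\gamma$, which is absurd.

(ii)$\Rightarrow$(i). Suppose that some $x^{\ast}\in K^{+}$ is unbounded from
below on $C$, and let $B=\{x\in X\mid x^{\ast}(x)\geq0\}$. For every $x\in X$
there is $c\in C$ with $x^{\ast}(c)\leq x^{\ast}(x)$, that is, $x-c\in B$. So
$B+C=X$, while $\tilde{B}=B\neq X$, and (ii) fails for $A=X$.\hfill$\square$

\begin{rmk}
Theorem \ref{main} contains both parts of the cancellation theorem. In
\cite[Proposition 3.1]{DS}, $C$ is dually $K$-bounded and $A\subset\tilde{B}$ is
deduced from $A+C\subset\cl(C+B+K)$, which implies the first inclusion in (ii).
Next, \cite[Proposition 3.5]{DS} assumes that $\tilde{C}$ is pseudo-hyperbolic,
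which means that its barrier cone is the negative polar of its recession cone.
It then states that $C$ is dually $K$-bounded if and only if
\[
A+\tilde{C}\subset\cl\conv(B+\tilde{C}+K)\quad\Longrightarrow\quad
A\subset\tilde{B}
\]
for all nonempty $A,B\subset X$. By (\ref{hull}), this is Theorem \ref{main}
applied to $\tilde{C}$, so it is true for every nonempty $C$.
\end{rmk}

\begin{rmk}
The idea of the implication (i)$\Rightarrow$(ii) is not new. It is the
comparison of infima from \cite[Proposition 3.1]{DS}, with the separation
performed first, as in \cite[Propositions 2.3 and 2.6]{DF}. We have only removed
the enlargement by $\varepsilon$-balls, the passage to the limit and the
arithmetic with $-\infty$. Some form of separation is inherent in this
implication: for $B=\{0\}$ and
$A=C=K^{++}=\{x\in X\mid x^{\ast}(x)\geq0,\ \forall x^{\ast}\in K^{+}\}$, it
yields the bipolar inclusion $K^{++}\subset K$.

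The main simplification is in the converse. In \cite{DS}, the rule is tested
with $B=\{0\}$ and with the recession cone of $\tilde{C}$ as $A$. That argument
uses a duality lemma based on the weak$^{\ast}$ Bipolar Theorem (Lemma 3.3
there), a second cancellation rule relative to the recession cone
(Proposition 3.4), and a description of dually $K$-bounded sets by recession and
barrier cones (Remark 2.12, Proposition 2.17 and Corollary 2.18). With a
half-space as $B$, none of these is needed. The equality $B+C=X$ is a set
version of $0+(-\infty)=-\infty$; for the correspondence between half-spaces
and extended real numbers, see Hamel and Schrage \cite{HS}.
\end{rmk}

The next example explains why the test with $B=\{0\}$ requires an additional
assumption.

\begin{examp}
Let $X=\mathbb{R}^{2}$, $K=\{0\}\times[0,\infty)$ and
$C=\tilde{C}=\{(s,t)\mid t\geq s^{2}\}$. The recession cone of $C$ is $K$, so
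$A+C\subset C$ implies $A\subset K$, and the rule holds for $B=\{0\}$.
However, the functional $(s,t)\mapsto s$ belongs to $K^{+}$ and is unbounded
from below on $C$, so the rule fails for $A=\mathbb{R}^{2}$ and
$B=\{(s,t)\mid s\geq0\}$.
\end{examp}

A variant of the rule involving $\inte K$ is stated in
\cite[Proposition 3.2]{DS}, where it is not used in the other proofs. We leave
it aside because it does not hold as stated.

\begin{examp}
The variant asserts that $A+C\subset C+B+\inte K$ implies
$A\subset\conv B+\inte K$ when $A$ and $C$ are dually $K$-bounded. For
$X=\mathbb{R}$, $K=[0,\infty)$, $A=B=\{0\}$ and $C=(0,\infty)$, both sides of the
first inclusion equal $(0,\infty)$, but the second inclusion is false. A valid
version, in which the positive functionals attain their infima on $C$, is
\cite[Proposition 2.6]{DF}.
\end{examp}

\section{Applications}

In \cite[Subsection 4.2]{DS}, the cancellation rule serves to embed the dually
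$K$-bounded sets into an ordered locally convex space. We now obtain this
embedding, together with the two properties of its ordering cone stated in
\cite[Proposition 4.8]{DS}.

\subsection{The embedding}

We first recall the objects involved. Let $\mathcal{C}_{K^{+}}(X)$ be the family
of all $\tilde{A}$ with $A$ nonempty and dually $K$-bounded, with the operations
\[
\tilde{A}\oplus\tilde{B}=\widetilde{A+B},\qquad
\lambda\odot\tilde{A}=\widetilde{\lambda A}\quad(\lambda\geq0).
\]
Its R\aa dstr\"{o}m space $\mathcal{G}_{K^{+}}(X)$ consists of the classes
$\langle\tilde{A},\tilde{B}\rangle$ of pairs of such sets, where
$(\tilde{A},\tilde{B})$ and $(\tilde{C},\tilde{D})$ are identified if
$\tilde{A}\oplus\tilde{D}=\tilde{B}\oplus\tilde{C}$. Sums and nonnegative
multiples are taken componentwise, and
$-\langle\tilde{A},\tilde{B}\rangle=\langle\tilde{B},\tilde{A}\rangle$. The
ordering cone is
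\[
\mathcal{K}_{K^{+}}(X)=\{\langle\tilde{A},\tilde{B}\rangle\mid
\tilde{A}\subset\tilde{B}\},
\]
and the topology $\tau_{\mathcal{P}}$ is generated by the seminorms
$\langle\tilde{A},\tilde{B}\rangle\mapsto|m_{A}(x^{\ast})-m_{B}(x^{\ast})|$,
$x^{\ast}\in K^{+}$.

Following H\"{o}rmander \cite{Hor}, we represent these objects by functions on
$K^{+}$, so that no axioms have to be checked. A related embedding for set
optimization is due to Kuroiwa and Nuriya \cite{KN}; as we recall it (we have not
rechecked the text), it already uses lower boundedness of the positive
functionals. The lemma below is classical, and we include its proof.

\begin{lm}
\label{order}For nonempty $A,B\subset X$, one has $\tilde{A}\subset\tilde{B}$ if
and only if $m_{A}\geq m_{B}$.
\end{lm}

\noindent\textbf{Proof.} The direct implication follows from (\ref{hull}). If
$a\in\tilde{A}\setminus\tilde{B}$, the functional chosen at the beginning of the
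proof of Theorem \ref{main} belongs to $K^{+}$ and, by (\ref{hull}), satisfies
$m_{A}(x^{\ast})\leq x^{\ast}(a)<m_{B}(x^{\ast})$.\hfill$\square$

\begin{pr}
\label{embed}The map $\langle\tilde{A},\tilde{B}\rangle\mapsto m_{A}-m_{B}$
identifies $\mathcal{G}_{K^{+}}(X)$ with a linear space of real functions on
$K^{+}$, the cone $\mathcal{K}_{K^{+}}(X)$ with the set of its nonnegative
members, and $\tau_{\mathcal{P}}$ with the topology of pointwise convergence. In
particular, $\tilde{A}\mapsto\langle\tilde{A},K\rangle$ embeds
$\mathcal{C}_{K^{+}}(X)$ as a convex cone in a Hausdorff locally convex space,
and $\mathcal{K}_{K^{+}}(X)$ is a closed pointed convex cone.
\end{pr}

\noindent\textbf{Proof.} For dually $K$-bounded $A,B$ and $\lambda\geq0$ we have
$m_{A+B}=m_{A}+m_{B}$ and $m_{\lambda A}=\lambda m_{A}$. Together with Lemma
\ref{order}, this shows that $\tilde{A}\mapsto m_{A}$ is a bijection from
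$\mathcal{C}_{K^{+}}(X)$ onto a convex cone $\mathcal{M}$ of real functions. It
sends $K$ to $0$ and turns $\oplus,\odot$ into the pointwise operations.
Consequently,
\[
\tilde{A}\oplus\tilde{D}=\tilde{B}\oplus\tilde{C}\iff m_{A}-m_{B}=m_{C}-m_{D}.
\]
So the map in the statement is a well-defined bijection onto the linear space
$\mathcal{M}-\mathcal{M}$, and it preserves the operations. The description of
the ordering cone is Lemma \ref{order}, and the seminorms become
$g\mapsto|g(x^{\ast})|$. Finally, the nonnegative functions form a pointed convex
cone which is closed under pointwise limits.\hfill$\square$

\subsection{The interior of the ordering cone}

Proposition \ref{embed} includes \cite[Proposition 4.8 (i)]{DS}. The next
statement is part (ii) of that result, without the assumption that $K$ is
pointed.

\begin{pr}
\label{interior}If some dually $K$-bounded set $C\subset X$ is not $K$-bounded,
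then $\mathcal{K}_{K^{+}}(X)$ has empty interior in $\tau_{\mathcal{P}}$.
\end{pr}

\noindent\textbf{Proof.} We use the identification from Proposition \ref{embed}.
Suppose that $m_{A}-m_{B}$ is an interior point. As $F$ runs through the nonempty
finite subsets of $B$, directed by inclusion, $m_{F}\rightarrow m_{B}$ pointwise.
Hence $m_{A}-m_{F}$ is an interior point for some such $F$, and so
$m_{A}-m_{F}+tm_{C}\geq0$ for some $t>0$. Choose $r>0$ with $F\subset rD_{X}$. By
Lemma \ref{order},
\[
A+tC\subset\tilde{F}\subset\cl(rD_{X}+K)\subset(r+1)D_{X}+K.
\]
Fixing $a\in A$, we get $C\subset t^{-1}(r+1+\Vert a\Vert)D_{X}+K$, a
contradiction.\hfill$\square$

\begin{rmk}
The argument in \cite{DS} uses pointedness to reduce to a finite dimensional
space, then shows that $K^{+}$ is finitely generated, and ends with Hoffman's
error bound for linear inequalities (\cite{Hof}). The approximation of $B$ by a
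finite subset replaces these three steps.
\end{rmk}

\section{Concluding remarks}

The dually $K$-bounded sets are exactly the sets that can be cancelled in the
conic R\aa dstr\"{o}m rule, and for any other set the rule already fails when
$B$ is a half-space. The proof of Theorem \ref{main} makes no use of the norm, so
it is valid without change in every real locally convex space. The same is true
of Lemma \ref{order} and Proposition \ref{embed}.

\end{document}
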